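\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\uc}{\mathscr C}
\newcommand{\HZ}{\mathscr H(\Z)[z]}
\newcommand{\tO}{\widetilde O}
\newcommand{\rnd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\rd}{rd}

\title{Exact SOHS Decompositions of Trigonometric Univariate Polynomials with Coefficients of Linear Bitsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a trigonometric univariate polynomial of degree $d$, with Gaussian integer coefficients of bitsize $\tau$, that is non-negative on the unit circle. We study identities that write a positive integer multiple of $f$ as a sum of Hermitian squares (SOHS) of polynomials with Gaussian integer coefficients. The published bounds on the coefficient bitsize of exact decompositions are of order at least $d\tau$.

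We give a deterministic algorithm that returns $O(\log(d+\tau))$ squares of polynomials of degree at most $8d$. For square-free $f$, it takes $\tO(d^2\tau)$ bit operations and its output coefficients have bitsize $O(\tau+\log d)$, so the whole certificate is quasi-linear in the input. For other $f$, the bounds are $\tO(d^2(d+\tau))$ and $O(d+\tau)$.

We then prove that every non-negative $f$ has a decomposition with $O(d)$ squares of polynomials of degree at most $d$ and bitsize $O(\tau+\log d)$. This is an existence result. In polynomial time, we reach degree $d$ with bitsize $O(d+\tau)$. The linear dependence on $\tau$ is optimal.
\end{abstract}

\section{Introduction}

Let $\uc$ be the unit circle of $\C$. For a Laurent polynomial $p=\sum p_kz^k$ we put
\[
p^\star=\sum \bar p_kz^{-k},\qquad |p|^2=pp^\star,\qquad \|p\|=\sum|p_k|.
\]
We call $p$ \emph{integral} if all $p_k$ lie in $\Z[i]$. Its \emph{bitsize} is then the largest binary length of the real and imaginary parts of the $p_k$. Rounding each coefficient of $p$ to a nearest Gaussian integer gives $\rnd p$. The notation $\tO$ hides logarithmic factors.

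The integral Laurent polynomials with $f=f^\star$ form the set $\HZ$. The \emph{degree} $d$ of such an $f$ is its largest exponent, and $f$ is \emph{square-free} if $z^df$ has no multiple root. The Mahler measure $M(p)$ is the geometric mean of $|p|$ on $\uc$. If $f\in\HZ$ is non-zero, non-negative on $\uc$ and of bitsize $\tau$, then $1\le M(f)\le f_0<2^\tau$.

The Riesz--Fej\'er theorem writes such an $f$ as $|h|^2$ with $h\in\C[z]$. The coefficients of $h$ are irrational in general. Exact verification, for instance of filter designs \cite{Dum}, calls instead for an identity
\begin{equation}\label{eq:sohs}
Nf=\sum_{j=1}^r|s_j|^2,\qquad N\in\Z_{>0},\quad s_j\in\Z[i][z].
\end{equation}
Comparing constant terms in \eqref{eq:sohs} gives
\begin{equation}\label{eq:const}
Nf_0=\sum_{j,k}|s_{j,k}|^2,
\end{equation}
so the $s_j$ have bitsize $O(\tau+\log N)$. The question is how small $N$ can be.

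Magron, Safey El Din, Schweighofer and Vu \cite[Theorem 1]{MSSV} compute a weighted SOHS decomposition of a positive $f$ in $\tO(d^6(d+\tau))$ bit operations, with coefficients of bitsize $\tO(d^5(d+\tau))$. Their method subtracts a constant smaller than $\min_{\uc}f$. This minimum can be as small as $2^{-\Omega(d\tau)}$, so no analysis of that method can give a bitsize below $d\tau$ in general.

\paragraph{Our contribution.}
We show that the smallness of $\min_\uc f$ need not affect the size of the certificate. The first result is algorithmic.

\begin{theorem}\label{thm:1}
Let $f\in\HZ$ be non-negative on $\uc$, of degree $d\ge1$ and bitsize $\tau$. Put $L=\tau+\log_2d$ if $f$ is square-free, and $L=\tau+d$ otherwise. A deterministic algorithm computes, in $\tO(d^2L)$ bit operations, a decomposition \eqref{eq:sohs} in which $N$ is a power of two, $r=O(\log(d+\tau))$, $\deg s_j\le 8d$, and $N$ and all $s_j$ have bitsize $O(L)$.
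\end{theorem}

The certificate occupies $\tO(dL)$ bits, and expanding it checks it in $\tO(dL)$ bit operations. It involves no polynomial denominator and no term from an ideal. The algorithm uses polynomials of degree larger than $d$, which is possible on the circle because leading terms can cancel.

The second result keeps the degree $d$, and its bounds do not depend on whether $f$ is square-free.

\begin{theorem}\label{thm:2}
There is an absolute constant $C$ with the following property. Let $f\in\HZ$ be non-negative on $\uc$, of degree $d\ge1$ and bitsize $\tau$.
\begin{enumerate}
\item[(i)] For every integer $N\ge(2d\,M(f))^C$ there is a decomposition \eqref{eq:sohs} with $r=O(d)$ and $\deg s_j\le d$. In particular, there is one in which $N$ and all $s_j$ have bitsize $O(\tau+\log d)$.
\item[(ii)] A decomposition \eqref{eq:sohs} with $r=O(d\log(d+\tau))$, $\deg s_j\le d$, and bitsize $O(d+\tau)$ can be computed in deterministic polynomial time.
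\end{enumerate}
\end{theorem}

By (i), $f$ has a positive semidefinite Gram matrix of order $d+1$ whose entries are Gaussian rationals with a common denominator, all of bitsize $O(\tau+\log d)$. Section~\ref{sec:real} shows that linear growth in $\tau$ is necessary, both for the $s_j$ and, in Theorem~\ref{thm:2}, for $N$. It also transfers Theorem~\ref{thm:2} to the real line.

\paragraph{Related works.}
The perturbation-compensation scheme goes back to Chevillard, Harrison, Jolde\c s and Lauter \cite{CHJL} and was analyzed in \cite{MSS}. The sharpest published bounds that we know are due to Bender, di Dio and Tsigaridas \cite{BDT}. For a square-free integer polynomial positive on $\R$, they compute $d+3$ weighted squares in $\tO(d^3+d^2\tau)$ bit operations. Their coefficients have bitsize $\tO(d\tau)$ and the total size is $\tO(d^2\tau)$. Carried to $\uc$ by the Cayley transform, this gives time $\tO(d^2(d+\tau))$ and bitsize $\tO(d(d+\tau))$. Theorem~\ref{thm:1} is at least as fast and removes a factor $d$ from the bitsize. Certificates modulo a zero-dimensional ideal are studied in \cite{KMS,BKM}, and dual certificates in \cite{DP}. Five squares suffice in $\Q[x]$ by Pourchet's theorem \cite{Pou}, which gives no size bound.

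Several of our tools are borrowed. We keep the outline of \cite{CHJL,MSSV}, but perturb by a multiple of $f^2+\dot f^2$, using Glaeser's inequality \cite{Gla}. We round by Babai's method \cite{Bab}, in a basis made of shifts of two polynomials, as is done in NTRUSign \cite{NTRU}. The rounding of Gram matrices in Section~\ref{sec:lattice} is a lattice version of that of Peyrl and Parrilo \cite{PP}. Writing integral forms with a dominant diagonal as sums of squares is a known device; see \cite{BCIL}. Finally, Proposition~\ref{prop:short} is modeled on Zhang's arithmetic Nakai--Moishezon theorem \cite{Zha}, where a volume bound and height bounds on curves yield a basis of small sections. That theorem concerns high powers of a line bundle, whereas we need an effective bound in one given degree.

\section{Auxiliary results}

We use fast polynomial arithmetic, Chinese remaindering and Yun's algorithm as in \cite{GG}. Modular computations are done modulo primes $p\equiv3\pmod 4$, for which $\Z[i]/(p)$ is a field.

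The \emph{greedy decomposition} of an integer $m\ge0$ into squares repeats the step $m\gets m-\lfloor\sqrt m\rfloor^2\le2\sqrt m$. It takes quasi-linear time and has $O(\log\log(m+4))$ terms. The number of terms is also at most $4+\log_2(m+1)$.

\begin{lemma}\label{lm:sqfree}
Let $f$ be as in Theorem~\ref{thm:1}. Then $f=|q|^2g$, where $q\in\Z[i][z]$, $g\in\HZ$ is square-free and positive on $\uc$, $\deg q+\deg g=d$ and $M(g)\le M(f)$. Both factors have bitsize $O(d+\tau)$ and can be computed in $\tO(d^2\tau)$ bit operations.
\end{lemma}

\begin{proof}
Let $F=z^df$. Let $q$ be a primitive polynomial that vanishes to order $\lfloor e/2\rfloor$ at each root of $F$ of multiplicity $e$, and nowhere else. The roots of $F$, with their multiplicities, are stable under $\xi\mapsto1/\bar\xi$. Hence $z^{\deg q}q^\star$ is a unit times $q$. By Gauss's lemma, $g=f/|q|^2$ is integral. It is square-free and non-negative on $\uc$, and so it is positive there. As $M(q),M(g)\ge1$, both are at most $M(f)$. Therefore $\|q\|,\|g\|\le4^dM(f)$.

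Consider primes $p>2d$ not dividing $\lc(F)$. The reduction of $F$ has at most as many distinct roots as $F$. Equality holds unless $p$ divides a fixed non-zero subresultant of $F$ and $F'$, of bitsize $O(d(\tau+\log d))$. When equality holds, square-free decomposition commutes with reduction. So we run Yun's algorithm modulo $O(d(\tau+\log d))$ primes and keep those with the most roots. We recover $\lc(F)q/\lc(q)$ by Chinese remaindering, remove its content by fast gcds in $\Z[i]$ \cite{Wei}, and divide to get $g$.
\end{proof}

The next lemma is our compensation step. Splitting into digits keeps the numbers from growing along the elimination.

\begin{lemma}\label{lm:dominant}
Let $n\ge1$ and $Q>24n$ be integers.
\begin{enumerate}
\item[(a)] Let $U\in\HZ$ have degree at most $n$, with $U_0\ge Q^5$ and $|U_k|\le Q^3/2$ for $k\neq0$. Then $U$ is a sum of $O(\log n+\log\log U_0)$ Hermitian squares of polynomials of degree at most $n$ in $\Z[i][z]$. They can be computed in $\tO(n\log U_0)$ bit operations.
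\item[(b)] Let $G$ be a Hermitian $n\times n$ matrix over $\Z[i]$, with $G_{jj}\ge Q^5$ and $|G_{jk}|\le Q^3/2$ for $j\ne k$. Then $G$ is a sum of $5n$ matrices $xx^*$ with $x\in\Z[i]^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vector $w$ over $\Z[i]$ with entries of modulus less than $Q^3$ can be written as $w_0+Qw_1+Q^2w_2$. Here the $w_a$ are supported within the support of $w$, and their entries are Gaussian integers of modulus less than $\sqrt2\,Q$.

(a) Suppose that the current polynomial has degree at most $m\geq 1$. Let $w$ collect its terms with exponents in $(m/2,m]$, and subtract
\[
\sum_{a=0}^2|Q^a+w_a|^2=(1+Q^2+Q^4)+w+w^\star+\sum_{a=0}^2|w_a|^2 .
\]
The last sum has degree less than $m/2$ and coefficients of modulus at most $6mQ^2$. So we can repeat with $\lfloor m/2\rfloor$ in place of $m$. Over all rounds, these sums change a coefficient by at most $12nQ^2<Q^3/2$, so the splitting remains possible. After at most $1+\log_2n$ rounds, a constant is left, and it is at least $Q^5-2nQ^4-Q^3\ge0$. Decompose it greedily.

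(b) For $j=1,\dots,n$, let $w$ be the part of the current column $j$ below the diagonal. Subtract $\sum_a(Q^ae_j+w_a)(Q^ae_j+w_a)^*$. This clears row and column $j$ off the diagonal and lowers the entry $(j,j)$ by at most $2Q^4$. It changes the entries with both indices above $j$ by at most $6Q^2$. As $6nQ^2<Q^3/2$, the process continues to the end and leaves a non-negative diagonal matrix. By Lagrange's theorem, each diagonal entry is a sum of two norms of Gaussian integers.
\end{proof}

\begin{lemma}\label{lm:spectral}
Let $n\ge1$ and $\lambda\ge\log_2(2n)$. Let $g\in\HZ$ have degree at most $n$ and bitsize at most $\lambda$, with $g\ge2^{-n\lambda}$ on $\uc$. In $\tO(n^2\lambda)$ bit operations one can compute a polynomial $h$ of degree at most $n$, with dyadic coefficients of $O(n\lambda)$ bits, such that $\|g-|h|^2\|\le2^{-n\lambda}$.
\end{lemma}

\begin{proof}
Let $m=\deg g$ and $G=z^mg$. If $m=0$, approximate a square root. Otherwise we use Pan's algorithm \cite{Pan}, in the form \cite[Corollary 1]{MSW}. For $b\ge2m\log_2(2m)$, it computes dyadic numbers $\zeta_j$ such that $\hat G=\lc(G)\prod_j(z-\zeta_j)$ satisfies $\|\hat G-G\|\le2^{-b}\|G\|$. Its cost is $\tO(m^2\lambda+mb)$.

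Extend $\|\cdot\|$ to absolutely convergent Fourier series. Parseval's identity gives $\|1/g\|\le\max_\uc|1/g|+2\max_\uc|g'/g^2|\le2^{O(n\lambda)}$. So on $\uc$ we have $\hat G/G=1+\eta$, where $\|\eta\|\le2^{-b+O(n\lambda)}$. Take $b$ to be a large constant times $n\lambda$. By Rouch\'e's theorem, $\hat G$ has, like $G$, exactly $m$ roots in the open unit disk and none on $\uc$. Let $\hat p$ and $p$ be the monic polynomials with these roots.

We have $1+\eta=(\hat p/p)\psi$, where $\psi$ has no zero or pole in the closed disk. Hence $\log(\hat p/p)$ is the part of the Fourier series of $\log(1+\eta)$ with negative exponents. It follows that $\|\hat p-p\|\le4\|\eta\|\,\|p\|\le2^{m+2}\|\eta\|$.

Finally, $g=c|p|^2$ with $c=g_0/\sum_k|p_k|^2$, and this denominator is at least $1$. Expanding $\hat p$ by a product tree at precision $O(b)$ therefore gives an approximation $h$ of $\sqrt c\,p$ with the required accuracy.
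\end{proof}

\section{Algorithm based on Sylvester rounding}

\subsection{Description}

We first treat a square-free $f$ of degree $d\geq 1$, non-negative on $\uc$. Its angular derivative $\dot f=izf'$ belongs to $\HZ$. Let $T$ be the least power of two with $T\ge2^{10}d^2\sum_k(|\mathrm{Re}f_k|+|\mathrm{Im}f_k|)$. Thus $\log T=O(\tau+\log d)$. Put
\[
A=f^2,\qquad B=\dot f^2,\qquad \|A\|,\|B\|\le T^2 .
\]
Write $\varphi(t)=f(e^{it})$. For all real $x$ we have $0\le\varphi(t+x)\le\varphi(t)+\varphi'(t)x+Tx^2/2$. This gives Glaeser's inequality $\dot f^2\le2Tf$, and so
\begin{equation}\label{eq:glaeser}
A+B\le3Tf\quad\text{on }\uc.
\end{equation}

Since $f$ is square-free, $z^{2d}A$ and $z^{2d}B$ are coprime polynomials of degree $4d$. Their Sylvester matrix is invertible. Hence every Laurent polynomial $y$ with exponents in $[-4d,4d)$ can be written uniquely as
\[
y=a(y)A+b(y)B,
\]
where $a(y)$ and $b(y)$ have exponents in $[-2d,2d)$. We round $y$ in these coordinates:
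\[
\rd(y)=\rnd{a(y)}A+\rnd{b(y)}B .
\]
Let $D=|\Res(z^{2d}A,z^{2d}B)|^2$, a positive integer. By Cramer's rule, $a(Dy)$ and $b(Dy)$ are integral when $y$ is. Hadamard's inequality gives
\begin{equation}\label{eq:hadamard}
D\le T^{32d},\qquad \|a(y)\|,\|b(y)\|\le T^{17d}\|y\|.
\end{equation}

\medskip
\noindent\textbf{Algorithm 1} (square-free input).
\begin{enumerate}
\item Put $N_0=T^{42}$, $K=T^{40}$, $\phi=N_0f/4$ and $g=N_0f-K(A+B)$.
\item Compute a dyadic $h$ of degree at most $2d$ with $\|g-|h|^2\|\le T^{-17d}$.
\item Compute $D$ and the greedy decomposition $D-1=m_1^2+\dots+m_t^2$. Put $y_0=\phi+1$, and $y_j=m_j(\phi-1)$ for $1\le j\le t$.
\item Put $s_0=y_0-\rd(y_0-h)$ and $\delta_0=s_0-h$. For $j\ge1$, put $s_j=\delta_j=y_j-\rd(y_j)$.
\item With sums over $0\le j\le t$, compute
\begin{align*}
u'&=a(g-|h|^2)-h\,a(\delta_0)^\star-\sum_ja(\delta_j)s_j^\star,\\
u''&=-K-a(D)(\phi-1)^2+\sum_j\bigl(a(y_j-s_j)y_j^\star+s_j\,a(y_j-s_j)^\star\bigr).
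\end{align*}
Compute $v'$ and $v''$ by the same formulas with $b$ in place of $a$.
\item Put $w=(u''-u')/B$, $u=u''-\rnd wB$ and $v=v''+\rnd wA$.
\item Decompose $U=2K+u+u^\star$ and $V=2K+v+v^\star$ by Lemma~\ref{lm:dominant}(a) with $Q=T^8$. Return
\begin{equation}\label{eq:out}
2N_0f=\sum_{j=0}^t|(1+i)z^{4d}s_j|^2+U\,|z^df|^2+V\,|z^d\dot f|^2,
\end{equation}
with the squares of $U$ and $V$ multiplied out.
\end{enumerate}

The idea is that the remainder $g-\sum|s_j|^2$ has two expressions as a combination of $A$ and $B$. One has small cofactors $(u',v')$, and the other has integral cofactors $(u'',v'')$. Step 6 merges them into one that is both small and integral.

\subsection{Proof of Theorem~\ref{thm:1}}

\begin{proof}[Correctness of Algorithm 1]
By \eqref{eq:glaeser}, $g\ge(N_0-3TK)f\ge f$ on $\uc$. Applying \eqref{eq:hadamard} to $y=1$, we get
\begin{equation}\label{eq:min}
1\le T^{17d}(A+B)\le3T^{17d+1}f\quad\text{on }\uc .
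\end{equation}
So Lemma~\ref{lm:spectral}, with $n=2d$ and $\lambda=O(\log T)$, carries out Step 2. The $s_j$ are integral and have exponents in $[-4d,4d)$. Put $e=g-\sum_j|s_j|^2$.

\emph{Small cofactors.} Since $s_0=h+\delta_0$, and $s_j=\delta_j$ for $j\geq 1$,
\[
e=(g-|h|^2)-h\delta_0^\star-\sum_j\delta_js_j^\star=u'A+v'B .
\]
Here we used $A^\star=A$ and $B^\star=B$. The coefficients of $a(\delta_j)$ and $b(\delta_j)$ are rounding errors. Thus $\|a(\delta_j)\|,\|b(\delta_j)\|\le4d\le T/2$, and $\|\delta_j\|\le T^3$. Next, $\sum_k|h_k|^2\le g_0+1\le N_0f_0+1$, so $\|h\|\le T^{22}$. By \eqref{eq:hadamard}, the cofactors of $g-|h|^2$ have norm at most $1$, and $t\le4+\log_2D\le T^2$. Altogether,
\[
\|u'\|,\|v'\|\le1+\tfrac12T^{23}+\tfrac12T(T^{22}+T^3)+T^6\le2T^{23}.
\]

\emph{Integral cofactors.} We have
\[
\sum_j|y_j|^2=(\phi+1)^2+(D-1)(\phi-1)^2=N_0f+D(\phi-1)^2 .
\]
Therefore
\[
e=-K(A+B)-D(\phi-1)^2+\sum_j\bigl((y_j-s_j)y_j^\star+s_j(y_j-s_j)^\star\bigr)=u''A+v''B .
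\]
The cofactors of $D$ are integral. So are those of $y_j-s_j$, because $y_j-s_j$ is a value of $\rd$. Hence $u''$ and $v''$ are integral.

\emph{Merging.} The polynomials $u',v',u'',v''$ have exponents in $[-6d,6d]$, and $(u''-u')A=(v'-v'')B$. By coprimality, $w$ is a Laurent polynomial with exponents in $[-4d,4d]$, and $v''-v'=-wA$. So $u$ and $v$ are integral, $e=uA+vB$, and
\[
u=u'+(w-\rnd w)B,\qquad v=v'-(w-\rnd w)A .
\]
This gives $\|u\|,\|v\|\le2T^{23}+(8d+1)T^2\le3T^{23}$.

As $e=e^\star$, we have $2e=(u+u^\star)A+(v+v^\star)B$, which yields \eqref{eq:out}. The polynomials $U$ and $V$ have degree at most $6d$. Their constant terms are at least $T^{40}=Q^5$, and their other coefficients have modulus at most $6T^{23}\le Q^3/2$. So Lemma~\ref{lm:dominant}(a) applies, and every polynomial squared in the output has degree at most $8d$.
\end{proof}

\begin{proof}[Size and bit complexity]
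The multiplier is $2T^{42}$, so by \eqref{eq:const} the output has bitsize $O(\log T)$. The number of squares is $O(\log\log(D+4)+\log d+\log\log T)=O(\log(d+\tau))$.

Step 2 costs $\tO(d^2\log T)$. Every Laurent polynomial in Steps 3--6 has $O(d)$ coefficients, with a common denominator and $O(d\log T)$ bits each. This follows from \eqref{eq:hadamard} and, for $w$, from Gauss's lemma and Mignotte's bound.

The resultant, each pair $a(y),b(y)$, and the quotient $w$ can be computed modulo a prime in $\tO(d)$ field operations, by the fast Euclidean algorithm and fast division. We skip the primes that divide a leading coefficient and, once $D$ is known, those that divide $D$. Then $O(d\log T)$ primes suffice for Chinese remaindering. So each of these computations costs $\tO(d^2\log T)$, as does each product. There are $O(t+1)$ of them, and Step 7 is cheaper. This proves the theorem for square-free $f$.

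For general $f$, write $f=|q|^2g$ by Lemma~\ref{lm:sqfree}. Apply Algorithm 1 to $g$, or the greedy decomposition if $g$ is constant. Then multiply each output polynomial by $q$. Since $g$ has bitsize $O(d+\tau)$, the bounds hold with $L=d+\tau$.
\end{proof}

\section{Decompositions of degree $d$ based on lattices}\label{sec:lattice}

By Lemma~\ref{lm:sqfree}, it suffices to prove Theorem~\ref{thm:2} for square-free $f$. The case where the square-free factor is constant is settled by Lagrange's theorem for (i), and greedily for (ii). In this section, $f$ is therefore square-free and positive on $\uc$, of degree $d\ge1$. Put $M=M(f)$ and $\beta=\lceil2dM\rceil$. All implied constants are absolute.

Let $V_n$ be the space of complex polynomials of degree at most $n$, and let $\Lambda_n=V_n\cap\Z[i][z]$. We use the norm
\[
\|s\|_f=\max_{\uc}\,|s|/\sqrt f,
\]
whose unit ball in $V_n$ is denoted by $B_n$. Multiplication by $z$ preserves this norm. Also,
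\begin{equation}\label{eq:lc}
|\lc(s)|\le M(s)\le\sqrt M\,\|s\|_f .
\end{equation}

Write $f=|h|^2$, where $h$ has degree $d$ and no root in the closed unit disk. Put $\tilde h=z^dh^\star$ and $F=z^df=h\tilde h$. Both $h$ and $\tilde h$ lie in $B_d$ and have Mahler measure $\sqrt M$.

\subsection{Short vectors}

The aim of this subsection is the following statement.

\begin{proposition}\label{prop:short}
The space $V_{d-1}$ has a basis $c_1,\dots,c_d\in\Lambda_{d-1}$ with $\|c_j\|_f\le\beta^{O(1)}$.
\end{proposition}

We need three lemmas. Volumes are taken in $\C^k=\R^{2k}$.

\begin{lemma}\label{lm:slice}
Let $\mathcal L:\C[z]\to\C^k$ be linear, let $0\le t\le t'$, and put $n=k+t'-t$. Define $\Phi(s)=(\mathcal L(s),s_{t+1},\dots,s_{t'})$, where $s_j$ is the coefficient of $z^j$ in $s$. Then, for all $v_1,\dots,v_n\in B_{t'}$,
\[
\vol\mathcal L(B_t)\ge\pi^kn^{-2n}M^{t-t'}\,|\det(\Phi(v_1),\dots,\Phi(v_n))|^2 .
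\]
Moreover, $\vol B_d\le(\pi M)^{d+1}$.
\end{lemma}

\begin{proof}
For $t\le j\le t'$, let $K_j$ be the image of $B_j$ under $s\mapsto(\mathcal L(s),s_{t+1},\dots,s_j)$. This set is convex and symmetric. For $j>t$, its last coordinate has modulus at most $\sqrt M$ by \eqref{eq:lc}, and the section where that coordinate vanishes is $K_{j-1}$. By the Brunn--Minkowski inequality, the central section is the largest of the parallel sections. So $\vol K_j\le\pi M\vol K_{j-1}$.

On the other hand, $K_{t'}$ contains all $\sum x_j\Phi(v_j)$ with $|x_j|\le1/n$. These points fill a volume $(\pi/n^2)^n|\det|^2$, which gives the first claim. The same slicing gives the second.
\end{proof}

\begin{lemma}\label{lm:one}
There is a non-zero $P\in\Z[i][z]$ with $\deg P\le d/2$ and $\|P\|_f\le\gamma:=2\beta^6$.
\end{lemma}

\begin{proof}
Mahler's inequality \cite{Mah} bounds $|\Disc h|$ and $|\Disc\tilde h|$ by $d^dM^{d-1}$. Since
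\[
1\le|\Disc F|=|\Disc h|\,|\Disc\tilde h|\,|\Res(h,\tilde h)|^2,
\]
we get $|\Res(h,\tilde h)|\ge\beta^{-d}$.

Apply Lemma~\ref{lm:slice} with $t=\lfloor d/2\rfloor$ and $t'=2d-1$. Let $\mathcal L$ list the first $t+1$ coefficients, and take the vectors $z^jh$ and $z^j\tilde h$ for $0\le j<d$. Their determinant is $\pm\Res(h,\tilde h)$. Hence $\vol B_t\ge\beta^{-6d}$, and $\vol(\gamma B_t)\ge4^{t+1}$. Minkowski's theorem provides $P$.
\end{proof}

\begin{lemma}\label{lm:height}
Let $q=a\prod_{j=1}^k(z-\xi_j)\in\Z[i][z]$ be non-zero. There is $v\in B_d$ such that $|a|^d\prod_j|v(\xi_j)|\ge(2\beta^2)^{-k}$.
\end{lemma}

\begin{proof}
Put $W(\xi)=\max(|h(\xi)|,|\tilde h(\xi)|)$ and $\mathcal W(q)=|a|^d\prod_jW(\xi_j)$. By Jensen's formula, the mean of $\log|h(\xi)+\omega\tilde h(\xi)|$ over $\omega\in\uc$ is $\log W(\xi)$. So some $v=(h+\omega\tilde h)/2$ satisfies $|a|^d\prod_j|v(\xi_j)|\ge2^{-k}\mathcal W(q)$.

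It remains to prove $\mathcal W(q)\ge\beta^{-2k}$. As $\mathcal W$ is multiplicative, we may assume that $q$ is irreducible and $k\geq 1$. If $q\nmid F$, then $\mathcal W(q)^2\ge|\Res(q,F)|\ge1$.

Suppose that $q\mid F$, and let $\xi$ be a root of $q$. If $|\xi|<1$, then $\tilde h(\xi)=0$ and $F'(\xi)=h(\xi)^2(\tilde h/h)'(\xi)$. The function $\tilde h/h$ maps the unit disk to itself. So the Schwarz--Pick lemma gives $|F'(\xi)|\le W(\xi)^2/(1-|\xi|^2)$. If $|\xi|>1$, the same argument for $w\mapsto(h/\tilde h)(1/w)$ gives $|F'(\xi)|\le W(\xi)^2/(|\xi|^2-1)$. In both cases $W(\xi)^2\ge|F'(\xi)|\,|\xi|\,|\xi-1/\bar\xi|$. Therefore
\[
\mathcal W(q)^2\ge|\Res(q,F')|\,|q(0)|\prod_j|\xi_j-1/\bar\xi_j|\ge\prod_j|\xi_j-1/\bar\xi_j| .
\]

We now use the Davenport--Mahler bound \cite{ESY}. For $e$ disjoint pairs of roots of a square-free complex polynomial $G$ of degree $n$, the product of the $e$ distances is at least
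\[
|\Disc G|^{1/2}M(G)^{1-n}n^{-n/2}(\sqrt3/n)^e .
\]
Let $G$ be a primitive divisor of $F$ whose roots are exactly the $\xi_j$ and the $1/\bar\xi_j$. Then $n\le2\min(k,d)$, $M(G)\le M$ and $|\Disc G|\ge1$. So the product over the distinct pairs $\{\xi_j,1/\bar\xi_j\}$ is at least $(nM)^{-n}\ge\beta^{-2k}$. Since $q$ is irreducible, either every pair occurs once in the product over $j$, or every pair occurs twice. Hence $\mathcal W(q)^2\ge\beta^{-4k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Let $\ell$ be a non-zero $\C$-linear form on $V_{d-1}$ with $\ell(\Lambda_{d-1})\subset\Z[i]$. Put $\varepsilon=\max_{B_{d-1}}|\ell|$. We claim that
\begin{equation}\label{eq:dual}
\varepsilon\ge\beta^{-6}\gamma^{-2}.
\end{equation}

The claim implies the proposition. Indeed, the real parts of the forms $\ell$ are the non-zero vectors of the dual lattice, and $\varepsilon$ is the dual norm. In real dimension $n$, the last minimum of a lattice times the first minimum of its dual is at most $n^{3/2}$, for any norm. This is Banaszczyk's transference theorem \cite{Ban} combined with John's theorem.

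To prove \eqref{eq:dual} we may assume $\varepsilon<1/\gamma$. Let $P$ be given by Lemma~\ref{lm:one}, and put $m=\deg P$. For $0\le j<d-m$, the Gaussian integer $\ell(z^jP)$ has modulus less than $1$, so it vanishes. Thus $\ell$ extends to a form on $\C[z]$ that vanishes on the ideal $(P)$ and is defined over $\Q(i)$.

The largest ideal contained in $\ker\ell$ is generated by a primitive polynomial $q=a\prod_{j=1}^k(z-\xi_j)\in\Z[i][z]$ dividing $P$. We have $1\le k\le m\le d/2$ and $|a|\le|\lc(P)|$. The bilinear form $\ell(xy)$ is non-degenerate on $\C[z]/(q)$. So $H=\det(\ell(z^{j+j'}))_{0\le j,j'<k}$ is non-zero. Multiplication by a polynomial $w$ on $\C[z]/(q)$ has determinant $\prod_jw(\xi_j)$, whence
\begin{equation}\label{eq:hankel}
\det\bigl(\ell(z^{j+j'}w)\bigr)_{0\le j,j'<k}=H\prod_jw(\xi_j).
\end{equation}

Take $w=(y-z)^\nu$, where $\nu=d-2k+1$ and $y$ is an indeterminate. Each $z^{j+j'}w$ has degree at most $d-1$ in $z$. So the left side of \eqref{eq:hankel} lies in $\Z[i][y]$. The right side is $Ha^{-\nu}q(y)^\nu$, and $q^\nu$ is primitive. Hence $Ha^{-\nu}\in\Z[i]$, and
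\[
|H|\ge|a|^{d-2k+1}.
\]

Now apply Lemma~\ref{lm:slice} with $\mathcal L(s)=(\ell(z^js))_{0\le j<k}$, $t=d-k$ and $t'=d+k-1$, so that $n=3k-1$. With $v$ from Lemma~\ref{lm:height}, take the vectors
\[
z^jv\quad(0\le j<k),\qquad z^{j-m}P/\gamma\quad(t<j\le t').
\]
They lie in $B_{t'}$. The map $\mathcal L$ vanishes on the second group, whose top coefficients form a triangular matrix. By \eqref{eq:hankel}, the determinant has modulus
\[
|H|\,\Bigl|\frac{\lc(P)}\gamma\Bigr|^{2k-1}\prod_j|v(\xi_j)|\ \ge\ \gamma^{-2k}|a|^d\prod_j|v(\xi_j)|\ \ge\ (2\beta^2\gamma^2)^{-k}.
\]
For $s\in B_t$ and $j<k$ we have $z^js\in B_{d-1}$. So $\mathcal L(B_t)$ lies in the polydisk of radius $\varepsilon$. Consequently
\[
\varepsilon^{2k}\ge(3k)^{-6k}M^{-2k}(2\beta^2\gamma^2)^{-2k}.
\]
Since $3k\le\beta$ and $2M\le\beta$, this proves \eqref{eq:dual}.
\end{proof}

\subsection{Rounding in a list of short generators}

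Call a list $b_1,\dots,b_p\in\Lambda_d$ \emph{$\rho$-admissible} if $p\le\rho$ and the following conditions hold.
\begin{enumerate}
\item[(A1)] The $b_j$ generate $\Lambda_d$ over $\Z[i]$, and $\|b_j\|_f\le\rho$.
\item[(A2)] Every $v\in V_d$ equals $\sum x_jb_j$ for some $x\in\C^p$ with $|x_j|\le\rho\|v\|_f$.
\item[(A3)] The linear relations among the $b_j$ are spanned over $\C$ by vectors of $\Z[i]^p$ with entries of modulus at most $\rho$.
\item[(A4)] The list contains $c_1,\dots,c_d$ and $zc_1,\dots,zc_d$, for some basis $(c_j)$ of $V_{d-1}$.
\end{enumerate}

\begin{lemma}\label{lm:list}
There is a $\rho$-admissible list with $p=O(d)$ and $\rho=\beta^{O(1)}$.
\end{lemma}

\begin{proof}
Take the $c_j$ from Proposition~\ref{prop:short}. The $c_j$ and $zc_j$ span $V_d$. So there is $\kappa=\beta^{O(1)}$, with $\kappa\ge1$, that bounds their norms and the distance from any point of $V_d$ to $\Lambda_d$.

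Among the $(d+1)$-tuples of vectors of $\Lambda_d$ of norm at most $3\kappa$, choose a tuple $X$ whose determinant has maximal modulus. It is a basis of $V_d$. Call a vector \emph{reduced} if its coordinates in $X$ have modulus at most $1$. By Cramer's rule, every lattice vector of norm at most $3\kappa$ is reduced. Every reduced vector has norm at most $3(d+1)\kappa$.

Let $\theta$ be the largest modulus of a coordinate of a vector of $B_d$. A vector of norm $2\kappa$ is the sum of a reduced vector and a vector of norm at most $\kappa$. Hence $2\kappa\theta\le1+\kappa\theta$, so $\theta\le1$. Thus (A2) holds for any list that contains $X$.

Let $\Lambda'$ be the $\Z[i]$-span of $X$. Every class modulo $\Lambda'$ has a reduced representative. The ball $B_d$ contains all vectors whose coordinates have modulus at most $1/(3(d+1)\kappa)$. With the bound on $\vol B_d$ in Lemma~\ref{lm:slice}, this gives $[\Lambda_d:\Lambda']=|\det X|^2\le\beta^{O(d)}$.

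Let $g_1,\dots,g_{4d+2}$ consist of the $c_j$, the $zc_j$, and reduced representatives of $z^j$ and $iz^j$ for $0\le j\le d$. Let $D_j$ be the order of $g_j$ modulo $\Lambda'+\Z g_1+\dots+\Z g_{j-1}$. Then $\prod D_j=[\Lambda_d:\Lambda']$. Put $E_j=\lfloor\log_\beta D_j\rfloor$ and $g_{j,0}=g_j$. For $1\le e\le E_j$, let $g_{j,e}$ be a reduced representative of $\beta^eg_j$. Our list consists of $X$ and all the $g_{j,e}$. It has $p=O(d)$ members and satisfies (A1), (A2) and (A4).

Modulo $\Lambda'$ we have
\[
g_{j,e+1}\equiv\beta g_{j,e}\quad(0\le e<E_j),\qquad D_jg_j\equiv\sum_{l<j}a_{jl}g_l\quad\text{with }0\le a_{jl}<D_l .
\]
Expand $D_j$ and the $a_{jl}$ in base $\beta$. We obtain $p-d-1$ congruences among the $g_{j,e}$, with coefficients of modulus at most $\beta$. Their matrix is block triangular, and its diagonal blocks have determinants $\pm D_j$. So they are independent. The $g_{j,e}$ are reduced, so each congruence becomes a relation once we add terms in $X$ with Gaussian integer coefficients of modulus at most $p\beta$. The space of relations has dimension $p-d-1$, and (A3) follows.
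\end{proof}

\begin{lemma}\label{lm:gram}
Suppose that there is a $\rho$-admissible list of length $p$. Then for every integer $N\ge(3\rho)^{48}$, the polynomial $Nf$ is a sum of $5p+1$ Hermitian squares of elements of $\Lambda_d$.
\end{lemma}

\begin{proof}
For a complex $p\times p$ matrix $E$, put $\mu(E)=\sum_{j,k}E_{jk}b_jb_k^\star$. This map factors through $V_d\otimes\overline{V_d}$. The kernel of the first factor is spanned by the matrices $xe_k^*$ and $e_kx^*$, where $x$ runs over the relations in (A3). In the monomial basis, one sees that the kernel of the second factor is spanned by the tensors $zu\otimes\overline{zv}-u\otimes\bar v$ with $u,v\in V_{d-1}$. It suffices to take $u,v$ among the $c_j$. By (A4), these tensors lift to matrices with entries in $\{0,\pm1\}$.

For each matrix $Y$ in this spanning set of $\ker\mu$, form $Y+Y^*$ and $i(Y-Y^*)$. These span the real space of Hermitian matrices in $\ker\mu$. That space therefore has a basis $\mathcal K$ of at most $p^2$ matrices over $\Z[i]$, with entries of modulus at most $2\rho$.

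Put $K=\lfloor N/(2\rho^3)\rfloor$ and $g=Nf-K\sum|b_j|^2$. By (A1), $Nf/2\le g\le Nf$ on $\uc$. So $g=|k|^2$ for some $k\in V_d$ with $\|k\|_f\le\sqrt N$. By (A2), $k=\sum x_jb_j$ with $|x_j|\le\rho\sqrt N$. Let $y=\rnd x$ and $s=\sum y_jb_j\in\Lambda_d$. The Hermitian matrix $E=xx^*-yy^*$ has entries of modulus at most $3\rho\sqrt N$, and
\[
\mu(E)=g-|s|^2\in\HZ .
\]

Write $g-|s|^2=u_0+w+w^\star$ with $u_0\in\Z$ and $w\in\Lambda_d$. By (A1), the polynomials $1$ and $w$ have coefficient vectors $x',x''\in\Z[i]^p$ in the list. Then $E_0=u_0x'x'^*+x''x'^*+x'x''^*$ is a Hermitian matrix over $\Z[i]$ with $\mu(E_0)=\mu(E)$.

Expand $E-E_0$ in the basis $\mathcal K$, round the coordinates to integers, and add the result to $E_0$. We get a Hermitian matrix $E_1$ over $\Z[i]$ with $\mu(E_1)=\mu(E)$. Its entries differ from those of $E$ by at most $p^2\rho\le\rho^3$, so they have modulus at most $4\rho^3\sqrt N$. Moreover,
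\[
Nf=|s|^2+\mu(KI+E_1).
\]

Let $Q=\lceil2\rho N^{1/6}\rceil$. Then $Q>24p$ and $Q^3/2\ge4\rho^3\sqrt N$. Since $N^{1/6}\ge(3\rho)^8$, we also have
\[
K\ge N/(4\rho^3)\ge2(3\rho N^{1/6})^5\ge2Q^5.
\]
So Lemma~\ref{lm:dominant}(b) applies to $KI+E_1$. The map $\mu$ sends each of the resulting $5p$ matrices to the Hermitian square of an element of $\Lambda_d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}

\begin{proof}[Proof of (i)]
Combine Lemmas~\ref{lm:list} and~\ref{lm:gram}. The bitsize bound follows from \eqref{eq:const} and $M(f)<2^\tau$. The reduction to the square-free case increases neither the degree nor the Mahler measure, so it preserves the bound on $N$.
\end{proof}

\begin{proof}[Proof of (ii)]
After the reduction, $f$ has bitsize $O(d+\tau)$ and $M<2^\tau$. We first compute an admissible list with $\rho=2^{O(d+\tau)}$.

For $n\in\{d-1,d\}$, membership of a rational point $s$ in $B_n$ is decidable in polynomial time, since it amounts to $f-|s|^2\ge0$ on $\uc$. By \eqref{eq:min}, $B_n$ lies between two Euclidean balls centered at $0$ whose radii have polynomial bitsize. The weak L\"owner--John algorithm \cite[Chapter 4]{GLS} then yields, in polynomial time, a rational Euclidean norm within a factor $d^{O(1)}$ of $\|\cdot\|_f$. Compute LLL-reduced $\Z$-bases of $\Lambda_{d-1}$ and $\Lambda_d$ for these norms.

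In an LLL-reduced basis of rank $m$, every vector is at most $2^{O(m)}$ times the last minimum \cite{LLL}. The sine of its angle with the span of the other basis vectors is at least $2^{-O(m)}$ \cite{Bab}. By Proposition~\ref{prop:short}, our basis vectors thus have norm at most $2^{O(d+\tau)}$. By \eqref{eq:lc}, their norms are at least $M^{-1/2}$. So the coordinates of any $v$ are at most $2^{O(d+\tau)}\|v\|_f$.

Let $(x_j)$ be the basis of $\Lambda_d$, and let $c_1,\dots,c_d$ be $\C$-independent members of the basis of $\Lambda_{d-1}$. Take the list of all $x_j$, $c_j$ and $zc_j$. The expansions of $ix_j$, $c_j$ and $zc_j$ in the basis $(x_j)$ give relations. They span all relations, because they reduce any relation to a real relation among the $x_j$, which is zero. This list is admissible with $\rho=2^{O(d+\tau)}$.

Now follow the proof of Lemma~\ref{lm:gram} with $N=\lceil3\rho\rceil^{48}$, making two changes. First, compute $k$ only approximately, by Lemma~\ref{lm:spectral}. With a polynomial number of bits of precision, $\|k\|_f\le2\sqrt N$, and linear algebra gives a Hermitian matrix $E'$ over $\Q(i)$ with $\mu(E')=g-|k|^2$ and entries of modulus at most $1$. Replace $E$ by $E+E'$. Its entries have modulus at most $6\rho\sqrt N$, so the bound $4\rho^3\sqrt N$ for $E_1$ still holds. Second, decompose the final diagonal entries in Lemma~\ref{lm:dominant}(b) greedily, with $O(\log(d+\tau))$ squares each. All the other steps are exact linear algebra of polynomial size.
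\end{proof}

\section{The real line and lower bounds}\label{sec:real}

Let $P\in\Z[x]$ be non-negative on $\R$, of degree $2d\geq 2$ and bitsize $\tau$. Its Cayley transform is
\[
f(z)=(2-z-z^{-1})^d\,P\Bigl(i\,\frac{z+1}{z-1}\Bigr).
\]
It belongs to $\HZ$, is non-negative on $\uc$, and has degree at most $d$ and bitsize $O(d+\tau)$. For real $x$, a decomposition \eqref{eq:sohs} of $f$ with $\deg s_j\le d$ gives
\begin{equation}\label{eq:cayley}
4^dN\,P(x)=\sum_j\Bigl|(x-i)^ds_j\Bigl(\frac{x+i}{x-i}\Bigr)\Bigr|^2 .
\end{equation}
Separating real and imaginary parts, we deduce the following from Theorem~\ref{thm:2}(ii), or from the greedy decomposition if $f$ is constant. The coefficient bound in \cite{BDT} is $\tO(d\tau)$.

\begin{corollary}
In deterministic polynomial time, one can write a positive integer multiple of $P$ as a sum of $O(d\log(d+\tau))$ squares in $\Z[x]$. The multiplier and all coefficients have bitsize $O(d+\tau)$.
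\end{corollary}

We turn to lower bounds. A non-negative $f\in\HZ$ of bitsize $\tau$ satisfies $f_0\ge\max_k|f_k|\ge2^{\tau-1}$. By \eqref{eq:const}, every decomposition \eqref{eq:sohs} with $\deg s_j<n$ has a coefficient of bitsize at least $\frac12(\tau-2-\log_2(rn))$. So the bound $O(\tau+\log d)$ in our theorems is optimal up to a constant factor once $\tau$ exceeds a large constant times $\log d$.

For squares of degree at most $d$, the multiplier itself must be large, however many squares are allowed.

\begin{proposition}
There are positive $f\in\HZ$ of degree $2$ and arbitrarily large bitsize $\tau$ such that every decomposition \eqref{eq:sohs} with $\deg s_j\le2$ has $N\ge2^{\tau/2-O(1)}$.
\end{proposition}

\begin{proof}
For an integer $a\ge5$, let $P=(1+ax)^2+x^2(x+1)(x+3)$. The second term is negative only on $(-3,-1)$. There it is at least $-9$, while the first term is at least $16$. The two terms have no common zero, so $P>0$ on $\R$. The Cayley transform $f$ of $P$ has degree $2$ and bitsize $\tau=2\log_2a+O(1)$.

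The symmetric Gram matrices of $P$ in the basis $1,x,x^2$ are
\[
\begin{pmatrix}1&a&\lambda\\a&a^2+3-2\lambda&2\\\lambda&2&1\end{pmatrix},
\qquad\text{with determinant}\quad 2\lambda^3-(a^2+3)\lambda^2+(4a-2)\lambda-1 .
\]
Positive semidefiniteness requires $|\lambda|\le1$. The determinant is negative for $\lambda\le0$ and for $4/a\le\lambda\le1$. Hence $0<\lambda<4/a$. By \eqref{eq:cayley}, a decomposition of $Nf$ gives a positive semidefinite Gram matrix with $16N\lambda\in\Z$. So $N>a/64$.
\end{proof}

\section{Conclusion and discussion}

Every non-negative polynomial in $\HZ$ has an exact SOHS decomposition whose coefficients have bitsize $O(\tau+\log d)$. For square-free inputs, if squares of degree $8d$ are allowed, one of quasi-linear total size can be computed in $\tO(d^2\tau)$ bit operations.

Three questions remain. We do not know whether degree $d$ and bitsize $O(\tau+\log d)$ can be reached with a logarithmic number of squares, since Theorem~\ref{thm:2} uses $O(d)$ of them. We do not know whether the bitsize in Theorem~\ref{thm:2}(i) can be reached in polynomial time when $\tau$ is much smaller than $d$. Finally, the bitsize in Theorem~\ref{thm:1} is only $O(d+\tau)$ for inputs with multiple roots. We have not optimized the constants, and the algorithms have not been implemented.

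\end{document}
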